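# A Single Sum Constraint Can Make Multiplicative Updates Take Non-Elementary Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sha, Saul and Lee derived monotonic multiplicative updates for nonnegative quadratic programming with a sum constraint. We determine the worst-case running time of these updates in exact arithmetic, measured by the height of a tower of exponentials. For every even $N\ge 8$ we construct a strictly convex problem in $N$ variables on which the updates need a tower of height $N/2-1$ iterations to exceed one percent of the optimal value. The coefficients have polynomially many bits, the Hessian is close to the identity after diagonal scaling, and the bound holds on a wide box of starting points around the all-ones vector. Conversely, height $N/2+\log^*B+O(1)$ suffices for strictly convex problems of bit length $B$, under a nondegeneracy condition that covers the simplex and hard margin classifiers. Our example is a hard margin classifier with a bias whose margin targets are arbitrarily close to one. When the targets all equal one, the running time is elementary.

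## 1 Introduction

Nonnegativity constraints in machine learning often come with one linear equality. Mixture weights sum to one, and the bias of a support vector machine (SVM) forces the dual coefficients of the two classes to balance. A learning rule for such problems has to respect both kinds of constraint.

Projected gradient descent does so by returning to the feasible set after each step. Multiplicative rules, such as Exponentiated Gradient [5], rescale each variable by a positive factor. Both require a learning rate.

For quadratic objectives, Sha, Saul and Lee [9, 10] found multiplicative updates that need no learning rate and never increase the objective. In [10] they incorporated a sum constraint by recomputing a Lagrange multiplier at every iteration. Their guarantee is qualitative, and it is natural to ask whether it can be strengthened to a useful bound on the number of iterations.

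In this paper, we show that it cannot. No tower of exponentials of fixed height bounds the running time in terms of the input size. Twelve variables are enough to force $2^{65536}$ iterations. We also prove an upper bound, for strictly convex and nondegenerate problems, that matches the height of the tower up to an additive iterated logarithm. This bound identifies the feature of a problem that controls the height, and it shows how to keep the height constant.

## 2 Quadratic Programming with a Sum Constraint

We consider the problem

$$\text{minimize } F(\mathbf v)=\tfrac12\mathbf v^{\mathrm T}\mathbf A\mathbf v+\mathbf b^{\mathrm T}\mathbf v\quad\text{subject to}\quad \mathbf v\ge0,\quad \sum_i\beta_iv_i=\beta_0 . \tag{1}$$

Throughout, $\mathbf A$ is a symmetric positive definite $N\times N$ matrix, every $\beta_i$ is nonzero, and some positive vector is feasible. The minimum value is $F^*$. We write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$, and $\log^*x$ is the least $k$ with $\exp_k(1)\ge x$.

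### 2.1 Multiplicative Updates

A *splitting* is a decomposition $\mathbf A=\mathbf A^+-\mathbf A^-$ into symmetric matrices with nonnegative entries. The *standard* splitting separates the entries of $\mathbf A$ by sign. As in the proofs of [10], we require that $\mathbf A^-$ have no zero row. For $\mathbf v>0$, put

$$a_i=(\mathbf A^+\mathbf v)_i,\qquad c_i=(\mathbf A^-\mathbf v)_i,\qquad d_i(\lambda)=-b_i-\lambda\beta_i .$$

The update of [10, Section 2.2] is

$$v_i'=v_ir_i,\qquad r_i=\frac{d_i+\sqrt{d_i^2+4a_ic_i}}{2a_i}, \tag{2}$$

where $\lambda$ is the unique number for which $\sum_i\beta_iv_i'=\beta_0$. We assume that $\lambda$ and $\mathbf v'$ are computed exactly, and we write $\mathbf v^t$ for the $t$-th iterate.

The factors $r_i$ do not change when the variables are rescaled by positive constants. The conditioning that matters for (2) is therefore that of $\mathbf A$ after scaling to unit diagonal.

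### 2.2 Lower Bound

The updates can shrink a variable much faster than they can restore it. If $d_i<0$, then $r_i\le c_i/|d_i|$. Suppose that two variables are joined by a negative entry of $\mathbf A$ and that their rows have no other negative entries. While both have $d_i<0$, each is multiplied by a factor proportional to the other, so their size is roughly squared at every step. If $d_i$ later becomes positive while $a_i$ stays bounded away from zero, they grow by only a bounded factor per step. Thus $T$ steps of decay take about $2^T$ steps to undo.

Without a sum constraint, $d_i$ is constant. With one, the multiplier can change its sign, and this can be arranged to happen repeatedly. We use a sequence of pairs whose coefficients $\beta_i$ alternate in sign. While one pair recovers, the next is squared. When the first has recovered, it pulls the multiplier across and releases the second. In Appendix A, we prove the following.

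**Theorem 1.** *Let $n\ge3$, $0<\delta<1$, $N=2n+2$ and $L=\lceil 50n/\delta\rceil$. There is a problem (1) in $N$ variables, with rational coefficients of $O(n^2\log L)$ bits each, such that:*

1. *$\beta_0=0$, $\beta_i=\pm1$ and $1\le -b_i\le1+\delta$ for all $i$;*
2. *every row of $\mathbf A$ has a negative entry, and after scaling to unit diagonal all eigenvalues of $\mathbf A$ lie in $[1-\delta,1+\delta]$;*
3. *$F^*<0$, and under the standard splitting, for every $\mathbf v^0\in[1/L,L]^N$,*
$$F(\mathbf v^t)-F^*\ \ge\ (1-\delta)\,|F^*|\qquad\text{for all } 1\le t\le\exp_n(1).$$

These problems are easy for other methods. In the scaled variables, projected gradient descent with unit step size multiplies the distance to the solution by at most $\delta$ at each iteration.

### 2.3 Upper Bound

Join $i$ and $j$ whenever $A^-_{ij}>0$, and call the connected components of this graph simply *components*. To a component $C$ we attach the possibly empty interval

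$$I_C=\{\lambda:\ d_i(\lambda)\le0\text{ for all }i\in C\}.$$

We say that $C$ is *dormant* when $\lambda\in I_C$. Let $m$ be the number of distinct nonempty intervals $I_C$.

Repeated squaring occurs in dormant components. One might hope to build a much taller tower by making the same component dormant many times. Convexity rules this out. At every nonoptimal stall, some variable is growing whose component will never be dormant at a later stall. As a result, each interval accounts for at most one exponential. The details are in Appendix B.

**Theorem 2.** *Suppose that $\beta_0\ne0$ or that all $b_i<0$. Fix any splitting, a feasible $\mathbf v^0>0$ and $\varepsilon>0$. Suppose that these and the coefficients of (1) are rational, with total bit length $B$. Then*

$$F(\mathbf v^t)-F^*\le\varepsilon\qquad\text{for all } t\ge\exp_{m+3}\big(\mathrm{poly}(B)\big),$$

*where the polynomial is universal.*

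Under the standard splitting, every component has at least two elements, so $m\le N/2$. The problems of Theorem 1 satisfy the hypotheses of Theorem 2, have $m=N/2$, and have feasible starting points in $[1/L,L]^N$. For inputs of polynomial bit length in this class, the worst-case number of iterations is therefore a tower of height $N/2+O(\log^*N)$.

## 3 Large Margin Classifiers

### 3.1 Margin Targets

Let $\mathbf x_i$ be feature vectors with labels $y_i=\pm1$ and margin targets $\theta_i>0$. The hard margin classifier with bias $\lambda$ minimizes $\frac12\|\mathbf w\|^2$ subject to $y_i(\mathbf w\cdot\mathbf x_i+\lambda)\ge\theta_i$. Its dual is (1) with

$$A_{ij}=y_iy_j\,\mathbf x_i\cdot\mathbf x_j,\qquad b_i=-\theta_i,\qquad\beta_i=y_i,\qquad\beta_0=0 .$$

Every positive definite $\mathbf A$ arises in this way from linearly independent inputs. Theorem 1 therefore gives separable training sets, with all targets in $[1,1+\delta]$, on which training takes non-elementary time. The inputs in these sets have very different lengths.

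The usual SVM has $\theta_i=1$ for all $i$. Then $I_C$ is $[1,\infty)$ if all labels in $C$ are positive, $(-\infty,-1]$ if all are negative, and empty otherwise. Hence $m\le2$, and under the hypotheses of Theorem 2 the updates need at most $\exp_5(\mathrm{poly}(B))$ iterations. So the variation among the targets in Theorem 1 can be arbitrarily small, but it cannot be removed.

### 3.2 Choice of Splitting

Sha, Saul and Lee asked how the splitting affects performance [10, Section 4]. To keep $a_i$ and $c_i$ positive in degenerate cases, they also suggested adding a small positive constant to every entry of $\mathbf A^+$ and $\mathbf A^-$. Our example does not need this for positivity, but the modification has a large effect on it. It leaves a single component, so that $m\le1$. With a constant of polynomial bit length, Theorem 2 shows that the running time drops from non-elementary to elementary.

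For classifiers whose kernel values are all positive, the standard splitting already gives $m=0$.

### 3.3 Comparison to Other Results

Earlier analyses of these updates include asymptotic decay rates for the coefficients of non-support vectors [9] and convergence proofs over axis-aligned regions [8]. Leplat, Gillis and Idier [6] use Lagrange multipliers in a similar way to obtain monotonic updates for matrix factorization under equality constraints. Zhao [11] proves an $O((\log N)/t)$ rate for a different multiplicative rule on the simplex, applied to the objectives of emission tomography. We know of no earlier worst-case iteration bound, upper or lower, for the constrained update (2).

Slow recovery from the boundary is a known phenomenon. Chen, Li and So [3] show that Bregman methods can stall for arbitrarily long near nonoptimal boundary points. They do so for convex problems by starting close to such a point, and for a nonconvex problem from a well-behaved start. The plateaus in Appendix B play the role of their spurious stationary points. Cai et al. [2] trace slow convergence in zero-sum games to the long memory of multiplicative weights.

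The strategy of chaining stalls, so that each one lengthens the next, also comes from earlier work. It gives exponential or doubly exponential lower bounds for gradient descent [4], softmax policy gradient [7] and follow the regularized leader in potential games [1]. Those constructions use nonconvex objectives. Ours uses a well-conditioned convex quadratic, and every stall contributes a further exponential.

## 4 Conclusion

With one sum constraint, the multiplicative updates of [10] can need a tower of exponentials with one level for every two variables. For the problems covered by Theorem 2, this is essentially the worst case. Several questions remain. We do not know the least possible height for the usual SVM, for which our bound has five exponentials. Our example uses coefficients $\beta_i$ of both signs, so it leaves open the worst case on the simplex. We have also not analyzed the flipped updates that [10] proposes for combined sum and box constraints.

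## A Proof of Theorem 1

### A.1 Construction

Put $\sigma=25/L$ and $\eta=L^{-5n}$, and note that $L\ge50n\ge150$. The variables form pairs $(v_{j,1},v_{j,2})$ for $j=0,\dots,n$. Pair $j$ has label $y_j=(-1)^j$ and target $\theta_j=1+(n-j)\sigma$. Both of its variables have $\beta_i=y_j$ and $b_i=-\theta_j$, and $\beta_0=0$. Since $n\sigma\le\delta/2$, part 1 holds.

The entries of $\mathbf A$ are as follows.

| Position | Entry |
|---|---|
| diagonal, pair $j\ge1$ | $D_j=L^{-j}$ |
| diagonal, pair $0$ | $D_0=\eta^{-30n}$ |
| between the two variables of a pair | $-\eta$ |
| between different pairs $j,l\ge1$ | $\eta$ |
| between pair $0$ and pair $j\ge3$ | $\eta^{-12j}$ |
| between pair $0$ and pairs $1,2$ | $0$ |

Pair 0 serves only to make pairs $3,\dots,n$ small in the first step.

After scaling to unit diagonal, every off-diagonal entry has magnitude at most $L^{-4n}$. Since $NL^{-4n}\le\delta$, Gershgorin's theorem gives part 2.

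### A.2 Estimates for One Step

Primes denote values after one update. Let

$$X_j=v_{j,1}+v_{j,2},\qquad d_j=\theta_j-y_j\lambda,\qquad e_i=v_i/a_i .$$

Let $E_j$ be the sum of $e_i$ over pair $j$. For $i$ in pair $j$, we have $e_i\le1/D_j$, and $c_i$ is $\eta$ times the other variable of the pair. For $j\ge1$,

$$a_i=L^{-j}v_i+s_j,\qquad s_j=\eta\sum_{l\ge1,\ l\ne j}X_l+\mathbf 1_{\{j\ge3\}}\,\eta^{-12j}X_0 .$$

Write $\psi(d,q)=\frac12\big(d+\sqrt{d^2+4q}\big)$, so that $v_i'=e_i\psi(d_j,a_ic_i)$. With $[d]_+=\max(d,0)$, we have $[d]_+\le\psi\le[d]_++\sqrt q$. Also $\psi\le q/|d|$ when $d<0$. Summing over a pair gives

$$E_j[d_j]_+\ \le\ X_j'\ \le\ E_j[d_j]_++X_j\sqrt{\eta/D_j}, \tag{3}$$

$$X_j'\le\eta X_j^2/|d_j|\qquad\text{if }d_j<0 . \tag{4}$$

The sum constraint says that the two labels have equal totals after every update. We refer to this as *balance*.

**Lemma 1.** *Suppose that $X_0\le2L$, that $X_j\le9L^j$ for $j\ge1$, and that $E_1,E_2\ge L/2$. Then $|d_j|\le4$ for all $j$, and $d_j\le0$ implies $X_j'\le1/L$. Moreover, $X_0'\le\eta^{14n}$ and $X_j'\le9L^j$ for $j\ge1$.*

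*Proof.* The last term in (3) is at most $9L^{-n}$ for $j\ge1$ and at most $2L\eta^{15n}$ for $j=0$. Both are at most $1/L$, which proves the claim about $d_j\le0$.

Suppose that $y\lambda>2$ for some label $y$. All pairs of that label have $d_j<0$, so their new total is at most $(n+1)/L\le1$. One of pairs 1 and 2 has the opposite label. It has $d_j\ge1$ and hence $X_j'\ge L/2$, which contradicts balance. Thus $|\lambda|\le2$ and $|d_j|\le4$. The remaining bounds follow from (3) and $E_j\le2/D_j$. ∎

### A.3 Phases

For $2\le k\le n-1$, we say that $\mathbf v>0$ is in *phase $k$* if the following hold. Conditions on pairs beyond $n$ are void.

- (P1) $X_0\le\eta^{14n}$, and $X_j\le9L^j$ for $j\ge1$.
- (P2) $X_1,\dots,X_k\ge5$, while $X_{k+1}<5$ and $X_{k+2}\le\eta^2$.
- (P3) $v_{j+2,s}\le\eta^4v_{j,s}$ for $j\ge k+1$ and $s=1,2$.

**Lemma 2.** *If $\mathbf v\in[1/L,L]^N$, then $\mathbf v'$ is in phase 2 and $X_3'\le\eta^{16}$.*

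*Proof.* For $i$ in pair $j\in\{1,2\}$, we have $s_j\le2nL\eta\le L^{-j}v_i$, so $e_i\ge L^j/2$. Lemma 1 applies and gives (P1).

For $i$ in pair $j\ge3$, we have $\eta^{12j}a_i\in[2/L,3L]$ and $c_i\in[\eta/L,\eta L]$. In particular, $a_ic_i\ge64$. Since $|\psi(d,q)-\sqrt q|\le|d|\le4$, the value $v_i'$ lies between $\frac12$ and $\frac32$ times $v_i\sqrt{c_i/a_i}$. The latter quantity lies in $\eta^{6j+1/2}\,[L^{-2}/2,\,L^2]$. Therefore

$$\eta^{6j+1}\le v_i'\le\eta^{6j}.$$

This gives (P3) and the bounds on $X_3'$ and $X_4'$.

The pairs other than 1 and 2 now total at most 1. One of pairs 1 and 2 has $d_j\ge1$ and so has $X_j'\ge L/2$. By balance, the other has $X_j'\ge L/2-1\ge5$. ∎

**Lemma 3.** *Let $\mathbf v$ be in phase $k$. Then:*

- *(a) $X_j'\le X_j/\eta$ for all $j\ge3$.*
- *(b) If $X_{k+1}'<5$, then $\mathbf v'$ is in phase $k$ and $X_{k+2}'\le X_{k+2}^2$.*
- *(c) If $X_{k+1}'\ge5$ and $k\le n-2$, then $\mathbf v'$ is in phase $k+1$.*

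*Proof.* By (P1), $s_j\le10\eta L^n+\eta^{2n}\le L^{-n}$. Each of the pairs $1,\dots,k$ contains a variable of size at least 1, so

$$E_j\ge L^j/2\qquad(1\le j\le k). \tag{5}$$

Thus Lemma 1 applies and (P1) is preserved. In particular, $\sum_{j=1}^lX_j'\le10L^l$ for every $l$.

For $i$ in pair $j\ge3$, we have $a_i\ge\eta X_1\ge5\eta$ and $a_ic_i\le90\eta L^n\le1$. Hence $r_i=\psi(d_j,a_ic_i)/a_i\le5/(5\eta)$, which is (a).

By (P2) and (P3), $X_j\le\eta^2$ for all $j\ge k+2$, and so $X_j'\le\eta$. After the update, these pairs and pair 0 together total at most 1.

*Pairs $1,\dots,k$ stay large.* Choose $p\in\{k,k+1\}$ with $y_p\lambda\ge0$. Every pair $j\in[1,k]$ of label $-y_p$ has $d_j\ge1$, so $X_j'\ge L^j/2\ge5$. This includes $j=p-1$, and balance gives

$$X_p'\ \ge\ L^{p-1}/2-10L^{p-2}-1\ \ge\ 5 . \tag{6}$$

By Lemma 1, it follows that $d_p>0$. Every pair $j\in[1,p-2]$ of label $y_p$ then has $d_j\ge d_p+2\sigma$, and so $X_j'\ge\sigma L\ge5$. Hence $X_1',\dots,X_k'\ge5$.

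*Small pairs keep their order.* Let $i=(j,s)$ and $i^+=(j+2,s)$, where $j\ge k+1$. We claim that

$$e_i<5\quad\Longrightarrow\quad r_{i^+}\le r_i . \tag{7}$$

Put $\rho=1-5/L$. By (P3), $c_{i^+}\le c_i$ and $s_{j+2}\ge s_j$. Thus

$$a_{i^+}\ge s_j=(1-L^{-j}e_i)\,a_i\ge\rho a_i .$$

The factor in (2) decreases with $a_i$ and increases with $c_i$, and $\psi$ increases with $q$. Moreover, $\partial_d\ln\psi=(d^2+4q)^{-1/2}\ge1/5$ when $|d|\le4$ and $q\le1$. Therefore

$$r_{i^+}\ \le\ \frac{\psi(d_j-2\sigma,\ a_ic_i)}{\rho\,a_i}\ \le\ \frac{e^{-10/L}}{\rho}\,r_i\ \le\ r_i ,$$

which proves (7). For $j\ge k+2$ we have $e_i\le\eta^2/(5\eta)<5$, so (P3) is preserved for these $j$.

*Proof of (b).* If $X_{k+1}'<5$, then (6) forces $p=k$. Thus $d_{k+1}\ge1$, and both variables of pair $k+1$ satisfy $e_i\le v_i'<5$. By (7), (P3) is preserved for $j=k+1$ as well. By (3), (5) and balance,

$$L^kd_k/2\ \le\ X_k'\ \le\ 10L^{k-1}+5+1\ \le\ 11L^{k-1}.$$

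Hence $d_k\le22/L\le\sigma$, and $d_{k+2}=d_k-2\sigma\le-\sigma$. Now (4) gives $X_{k+2}'\le X_{k+2}^2$, which also completes (P2).

*Proof of (c).* It remains only to note that $X_{k+2}'\le\eta<5$ and that $X_{k+3}'\le5\eta^4/\eta\le\eta^2$. ∎

### A.4 Counting Iterations

Suppose that the iterates enter phase $k$ with $X_{k+1}\le\eta^H$, where $H$ is a positive integer. By Lemma 3(a), $X_{k+1}\le1$ after each of the next $H$ steps, so all these steps fall under case (b).

Let $k\le n-2$. Every step of type (b) at least squares $X_{k+2}$, which starts at no more than $\eta^2$. The step that ends the phase multiplies it by at most $1/\eta$. If the phase ends, then phase $k+1$ therefore begins with

$$X_{k+2}\ \le\ \eta^{2\cdot2^H-1}\ \le\ \eta^{2^H}.$$

By Lemma 2, we may take $H=16=\exp_3(1)$ in phase 2. By induction, we may take $H=\exp_n(1)$ in phase $n-1$. Hence $\mathbf v^t$ is in one of the phases $2,\dots,n-1$ for all $1\le t\le\exp_n(1)$.

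In any phase, $X_n<5$, so the pairs of label $y_n$ total at most $10L^{n-2}+6\le11L^{n-2}$. By balance, and because $\theta_j\le2$,

$$F(\mathbf v^t)\ge\mathbf b^{\mathrm T}\mathbf v^t\ge-44L^{n-2}.$$

For comparison, give the value $L^{n-1}$ to one variable in each of pairs $n-1$ and $n$, and set the others to zero. This point is feasible, so

$$F^*\le\tfrac12L^{n-1}+\tfrac12L^{n-2}+\eta L^{2n-2}-2L^{n-1}\le-L^{n-1}.$$

Since $44/L\le\delta$, we obtain $F(\mathbf v^t)\ge\delta F^*$, which is part 3. ∎

## B Proof of Theorem 2

After rescaling the variables, and negating the constraint if necessary, we may assume that $\beta_i=\pm1$ and $\beta_0\ge0$. This preserves $m$ and changes $B$ at most polynomially.

Let $h_i=(\mathbf A\mathbf v)_i-d_i(\lambda)$ be the partial derivative of the Lagrangian. The factor in (2) satisfies $d_i=a_ir_i-c_i/r_i$, so at every step

$$h_i=(1-r_i)(a_i+c_i/r_i). \tag{8}$$

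### B.1 Plateaus

A *plateau* is a pair $(\mathbf v,\lambda)$ such that $\mathbf v$ is feasible and nonzero and $v_ih_i=0$ for all $i$. We call it *optimal* if $\mathbf h\ge0$. In that case $F(\mathbf v)=F^*$ by the Kuhn–Tucker conditions.

A plateau with support $S$ solves the linear system

$$\mathbf A_{SS}\mathbf v_S+\lambda\boldsymbol\beta_S=-\mathbf b_S,\qquad\boldsymbol\beta_S^{\mathrm T}\mathbf v_S=\beta_0 . \tag{9}$$

This system is nonsingular for every nonempty $S$, so there are at most $2^N$ plateaus.

**Lemma 4.** *At every nonoptimal plateau there is an index $i$ with $h_i<0$ whose component is dormant neither at this plateau nor at any plateau with a smaller value of $F$.*

*Proof.* Entries of $\mathbf A$ between different components are nonnegative. If $(\tilde{\mathbf v},\mu)$ is any plateau and $\mathbf p$ is the restriction of $\tilde{\mathbf v}$ to a union of components, it follows that

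$$\mathbf p^{\mathrm T}\mathbf A\mathbf p\ \le\ \mathbf p^{\mathrm T}\mathbf A\tilde{\mathbf v}\ =\ \sum_ip_id_i(\mu). \tag{10}$$

In particular, a plateau vanishes on each of its dormant components. On such a component $c_i=0$, and so $h_i=a_i-d_i\ge0$.

Let $(\mathbf v,\lambda)$ be the given plateau, and let $\mathcal D$ be the set of components that contain an index with $h_i<0$. We have just seen that none of them is dormant at $(\mathbf v,\lambda)$. Suppose, for a contradiction, that each $C\in\mathcal D$ is dormant at some lower plateau, with multiplier $\mu_C$. Let $\mu_+$ and $\mu_-$ be the largest and smallest of these multipliers.

Let $(\tilde{\mathbf v},\mu_+)$ be a lower plateau with multiplier $\mu_+$. Let $\mathbf p$ be the restriction of $\tilde{\mathbf v}$ to the components in $\mathcal D$, and put $\mathbf z=\tilde{\mathbf v}-\mathbf v$. Define the affine function $f(\mu)=\sum_ip_id_i(\mu)$. We have $\boldsymbol\beta^{\mathrm T}\mathbf z=0$ and $\mathbf h^{\mathrm T}\mathbf v=0$, and $h_i\ge0$ outside the components in $\mathcal D$. Therefore

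$$0>F(\tilde{\mathbf v})-F(\mathbf v)=\mathbf h^{\mathrm T}\tilde{\mathbf v}+\tfrac12\mathbf z^{\mathrm T}\mathbf A\mathbf z\ \ge\ \mathbf p^{\mathrm T}\mathbf A\mathbf v-f(\lambda)+\tfrac12\mathbf z^{\mathrm T}\mathbf A\mathbf z .$$

In particular, $\mathbf p\ne0$. Substituting $\mathbf v=\tilde{\mathbf v}-\mathbf z$, completing the square in $\mathbf z$, and using (10), we obtain

$$f(\lambda)\ >\ \mathbf p^{\mathrm T}\mathbf A\tilde{\mathbf v}-\tfrac12\mathbf p^{\mathrm T}\mathbf A\mathbf p\ \ge\ \tfrac12f(\mu_+). \tag{11}$$

Let $f_C$ be the contribution to $f$ of a component $C$ on which $\mathbf p\ne0$. By (10), $f_C(\mu_+)>0$, while dormancy gives $f_C(\mu_C)\le0$. Since $\mu_-\le\mu_C\le\mu_+$, the function $f_C$ is strictly increasing and $f_C(\mu_-)\le0$. The same then holds for $f$. By (11), $f(\lambda)>\frac12\big(f(\mu_+)+f(\mu_-)\big)$, and hence

$$\lambda>\tfrac12(\mu_++\mu_-).$$

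Now repeat the argument with a lower plateau whose multiplier is $\mu_-$. The resulting function $f$ is strictly decreasing and has $f(\mu_+)\le0$. This gives $\lambda<\frac12(\mu_++\mu_-)$, a contradiction. ∎

### B.2 Reduction to a Sequence of Plateaus

Call a positive number *moderate* if it lies between $2^{-\mathrm{poly}(B)}$ and $2^{\mathrm{poly}(B)}$. The letter $K$ denotes a large moderate number, which may increase from line to line.

*Descent.* We use the auxiliary function

$$G(\tilde{\mathbf v},\mathbf v)=\sum_i\left[\frac{a_i\tilde v_i^2}{2v_i}+b_i\tilde v_i-c_iv_i\Big(\frac12+\ln\frac{\tilde v_i}{v_i}\Big)\right].$$

It is shown in [10, Appendix A.1] that $F(\tilde{\mathbf v})\le G(\tilde{\mathbf v},\mathbf v)$ for all positive vectors, with equality at $\tilde{\mathbf v}=\mathbf v$. That proof uses only the symmetry and nonnegativity of $\mathbf A^\pm$. The update (2) minimizes $G(\cdot,\mathbf v)$ subject to the sum constraint. The Hessian of this function is diagonal, with entries at least $a_i/v_i\ge A_{ii}$. For feasible $\mathbf v$, it follows that

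$$F(\mathbf v)-F(\mathbf v')\ \ge\ \tfrac12\min_iA_{ii}\,\|\mathbf v'-\mathbf v\|_\infty^2 . \tag{12}$$

*Bounds.* The least eigenvalue of $\mathbf A$ is moderate, and $F(\mathbf v^t)\le F(\mathbf v^0)$. Hence $v_i,a_i,c_i\le K$ throughout.

Every iterate has a coordinate with $\beta_i=1$ and $v_i\ge1/K$. This is immediate if $\beta_0>0$. If $\beta_0=0$, then $\mathbf b<0$ and the coordinates of the two signs have equal totals. Choose a sign $y$ with $y\lambda\le0$, and let $v_i$ be the largest coordinate with $\beta_i=y$. Then $v_i\ge\|\mathbf v\|_1/(2N)$, $a_i\le K\|\mathbf v\|_1$ and $d_i\ge|b_i|$. Thus $v_i'\ge d_iv_i/a_i\ge1/K$, and the claim follows because the totals are again equal.

Applying the claim to $\mathbf v$ gives an index with $\beta_i=1$ and $r_i\le K$, so that $d_i\le K$. Applying it to $\mathbf v'$ gives one with $\beta_i=1$ and $1/r_i\le K$, so that $d_i\ge-K$. Hence $|\lambda|\le K$.

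*Small steps occur near plateaus.* Consider the solutions of (9) for all nonempty $S$, extended by zeros. By Cramer's rule, there is a moderate $\gamma$ with the following properties. Every nonzero $v_i$, $h_i$ or $d_i$ at such a solution has magnitude at least $\gamma$. Distinct solution vectors $\mathbf v$ differ by at least $\gamma$ in some coordinate.

Call $\|\mathbf v'-\mathbf v\|_\infty$ the *size* of a step. There is a moderate $K_1$ such that the following holds whenever $\xi\le1/K_1$.

> (∗) At a step of size at most $\xi$, the quantities $v_i$, $h_i$, $d_i$ and $F$ are all within $K_1\sqrt\xi$ of their values at some plateau.

To see this, let $S=\{i:v_i\ge\sqrt\xi\}$, which is nonempty. On $S$ we have $|r_i-1|\le\sqrt\xi$, so $|h_i|\le K\sqrt\xi$ by (8). Thus $(\mathbf v_S,\lambda)$ solves (9) with residual at most $K\sqrt\xi$, and $(\mathbf v,\lambda)$ is within $K\sqrt\xi$ of the exact solution. If $K_1$ is large enough, that solution is nonzero and has no coordinate $v_i\le-\gamma$. It is therefore nonnegative, and so it is a plateau.

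*Runs.* Fix a moderate $\xi_1\le\min(1/K_1,\gamma/4)$ with $K_1\sqrt{\xi_1}\le\min(\gamma/4,\varepsilon)$. A *run* is a maximal block of consecutive steps of size at most $\xi_1$. The plateaus that (∗) assigns to consecutive steps of a run are within $3\gamma/4$ of each other. So each run has a single plateau.

By (12), a step of size greater than $\xi_1$ decreases $F$ by at least a moderate amount $\kappa$. Fix a moderate $\xi_2\le\xi_1$ with $K_1\sqrt{\xi_2}<\kappa/2$. Call a run *slow* if it contains a step of size at most $\xi_2$.

Any two slow runs are separated by a decrease of at least $\kappa$. By (∗), the later one has a plateau with a strictly smaller value of $F$. Hence there are at most $2^N$ slow runs. By (12), the number of steps outside slow runs is at most a moderate number $J$.

### B.3 Lengths of Runs

Since $r_i=2c_i/\big(\sqrt{d_i^2+4a_ic_i}-d_i\big)$, we have $r_i\ge c_i/K$. We can therefore choose a moderate $K_2$ such that $v_i\le K_2/e$ always, and $v_i'\ge v_iv_l/K_2$ whenever $A^-_{il}>0$. Define the *depth* of a variable as $u_i=\ln(K_2/v_i)\ge1$. Then

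$$u_i'\le u_i+u_l\qquad\text{whenever }A^-_{il}>0 . \tag{13}$$

Let $U_C$ be the largest depth in a component $C$. By (13), any step at most doubles $U_C$.

A better bound holds during a run at whose plateau $C$ is not dormant. Some $i\in C$ then has $d_i\ge\gamma/2$ throughout the run. It has $r_i\ge d_i/a_i\ge1/K$, so its depth increases by at most $K$ per step. Let $U$ be the value of $U_C$ at the start of the run. By (13) and induction on $k$, a variable at graph distance $k$ from $i$ has depth at most $KU(s+1)^{k+1}$ after $s$ steps. A run of this kind with $T$ steps therefore multiplies $U_C$ by at most $K(T+1)^N$.

Number the slow runs $j=1,2,\dots$, stopping before the first one whose plateau is optimal. Let $T_j$ be the length of run $j$, and put $\ell_j=\log_2(T_j+1)$. Apply Lemma 4 to its plateau to obtain an index $i$ and its component $C_j$.

Throughout run $j$ we have $h_i\le-\gamma/2$. By (8), $r_i\ge1+1/K$, so each step lowers $u_i$ by at least $1/K$. Hence $T_j$ is at most $K$ times the value of $U_{C_j}$ at the start of the run. In particular, these runs are finite, so a slow run with an optimal plateau is eventually reached. Let $M\le2^N$ be the number of slow runs before it.

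Let $Z_j$ be the total length of the slow runs before run $j$ at whose plateaus $C_j$ is dormant. Combining the two bounds on the growth of $U_{C_j}$ gives

$$\ell_j\ \le\ Q+N\sum_{k<j}\ell_k+Z_j . \tag{14}$$

Here $Q\ge J$ is a moderate number that accounts for the initial depths, the $J$ other steps, and at most $2^N+1$ factors of $K$.

### B.4 Counting Exponentials

Call $j$ *new* if $I_{C_j}$ is nonempty and differs from $I_{C_k}$ for all $k<j$. At most $m$ indices are new.

Suppose that $j$ is not new. If $I_{C_j}$ is empty, then $Z_j=0$. Otherwise $I_{C_j}=I_{C_k}$ for some $k<j$. By Lemma 4, this interval contains the multiplier of none of the plateaus of slow runs $k,k+1,\dots$. Hence $Z_j=Z_k$.

Put $W_0=Q$ and

$$W_j=Q+N\sum_{k\le j}\ell_k+\max_{k\le j}Z_k .$$

We always have $Z_j\le\sum_{k<j}T_k\le2^{W_{j-1}}$. Thus (14) gives

$$W_j\le\begin{cases}(N+1)\,W_{j-1}&\text{if $j$ is not new,}\\[2pt](N+1)\,\big(W_{j-1}+2^{W_{j-1}}\big)&\text{if $j$ is new.}\end{cases}$$

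Let $R=(N+1)^{2^N}$, and define $w_0=RQ$ and $w_{s+1}=R(w_s+2^{w_s})$. Then $W_M\le w_m$. Since $w_s\ge R\ge2$, we have $w_{s+1}\le2^{2w_s}$ and hence $4w_{s+1}\le2^{4w_s}$. Also $4w_0\le\exp_2(\mathrm{poly}(B))$.

The number of steps before the first slow run with an optimal plateau is therefore at most

$$J+2^{W_M}\ \le\ 2^{4w_m}\ \le\ \exp_{m+1}(4w_0)\ \le\ \exp_{m+3}\big(\mathrm{poly}(B)\big).$$

At the start of that run, $F-F^*\le K_1\sqrt{\xi_1}\le\varepsilon$ by (∗). By (12), the same bound holds at all later iterations. ∎
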